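# The amortization gap of wide sparse autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse autoencoder replaces the optimization problem of sparse coding by one linear map and a coordinatewise nonlinearity. The loss caused by this shortcut is called the amortization gap. Such encoders are known to be inexact in the worst case. It has been open how large the gap is, how it depends on the width, and whether training the dictionary removes it.

We answer these questions for Gaussian inputs. Consider the $\ell_1$ penalty, $n$ input coordinates, $N\gg n$ latents, and a fraction $\gamma^2$ of unexplained variance. For a random dictionary, and the best choice of encoder weights and activations, the gap per coordinate is asymptotic to $\gamma(1-\gamma)\log(1/\gamma)/(2\log(N/n))$. Equivalently, amortization costs a factor $1/\gamma$ in width. With optimally trained dictionaries, the factor lies between $1/\gamma$ and $4/\gamma$. Although the gap vanishes, thresholded codes do not approach the exact ones, and we compute their largest limiting correlation. The starting point is that a one-layer encoder solves an infinite width dual problem, so the gap can be studied by uniform concentration in the dual.

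## 1 Introduction

### 1.1 Background: Sparse coding and one-layer encoders

Sparse coding [OF96] represents $x\in\mathbb R^n$ in a dictionary $D=[d_1,\dots,d_N]$ by minimizing
$$\ell(a;x)=\tfrac12\|x-Da\|^2+\sum_{j=1}^N\rho(a_j),\tag{1}$$
usually with $\rho(a)=\lambda|a|$. Solving (1) for every input is expensive. Sparse autoencoders, now a standard tool for interpreting language models [B+23], instead train the same objective over codes of the form
$$a_j(x)=\eta_j(\langle w_j,x\rangle),\qquad j\le N.\tag{2}$$
We call (2) a *one-layer encoder*. Its excess loss is the *amortization gap* [OGK25, M+26].

The evidence on this gap points both ways. Coates and Ng [CN11] found that soft thresholding is often competitive with exact sparse coding, even when the atoms are randomly chosen data points. Others find a persistent advantage for iterative inference [GL10, OGK25, BP+26]. O'Neill, Gumran and Klindt [OGK25] proved that a one-layer encoder cannot recover every sparse code exactly. That theorem does not bound the average loss, so it cannot tell us what the shortcut costs.

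### 1.2 The size of the gap

Let $x\sim\mathsf N(0,I_n)$ and $\delta=N/n$. Define
$$L_{\rm sc}(D)=\frac1n\mathbb E\min_a\ell(a;x),\qquad L_{\rm ae}(D)=\frac1n\inf_{(w_j,\eta_j)}\mathbb E\,\ell(a(x);x).$$
Call $D$ *admissible* if $\|d_j\|\le1$ for all $j$. We study
$$\mathrm{Gap}(D)=L_{\rm ae}(D)-L_{\rm sc}(D),\qquad \mathrm{Gap}_*=\inf_DL_{\rm ae}(D)-\inf_DL_{\rm sc}(D),$$
where the infima are over admissible dictionaries.

Take the $\ell_1$ penalty with $\lambda\sim\gamma\sqrt{2\log\delta}$, $\gamma\in(0,1)$. We prove that for a Gaussian dictionary $A$, as $\delta\to\infty$,
$$\mathrm{Gap}(A)=(1+o_P(1))\,\frac{\gamma(1-\gamma)\log(1/\gamma)}{2\log\delta}.$$
The same expression bounds $\mathrm{Gap}_*$ from below. Replacing $\log(1/\gamma)$ by $\log((4-2\gamma)/\gamma)$ bounds it from above. We also find the limiting optimal autoencoder loss for every even convex penalty and every fixed integer $\delta\ge2$. For the $\ell_1$ penalty, $\mathrm{Gap}_*$ stays positive at each such $\delta$.

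### 1.3 The dual problem and its infinite width limit

Our approach comes from the work of Celentano, Misiakiewicz and Montanari [CMM21] on interpolation with random features. They observed that an overparametrized convex problem has an underparametrized dual, in which the features play the role of samples. Uniform concentration then compares this dual with its expectation, the infinite width dual.

Here the features are the atoms, and the dual variable is the residual:
$$\min_a\ell(a;x)=\max_{r\in\mathbb R^n}\Big\{\langle r,x\rangle-\tfrac12\|r\|^2-\sum_{j=1}^N\rho^*(\langle d_j,r\rangle)\Big\}.\tag{3}$$
Suppose the atoms have a rotationally invariant law, and replace the sum by its expectation. The maximizer is then a multiple $\beta x$ of the input. For strictly convex $\rho$, the associated code is $a_j=(\rho^*)'(\beta\langle d_j,x\rangle)$, which is a one-layer encoder. Exact inference gains on it only by adapting $r$ to the particular atoms drawn.

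The bounds of [CMM21] require strict convexity and do not cover the $\ell_1$ penalty. We use a one-sided uniform bound with a sharp constant in their place, and combine it with a lower bound valid for all autoencoders.

Section 2 discusses earlier work. Sections 3 and 4 state the results on losses and on codes, and Section 5 treats other notions of sparsity. Sections 6 and 7 prove the theorems on losses, with supporting arguments in the appendices.

## 2 Related work

Denil and de Freitas [DF12] explain the findings of [CN11] by viewing thresholding as one proximal gradient step. Recovery guarantees for one-layer and unrolled encoders [R+18, CLWY18] assume a planted sparse signal and an incoherent dictionary. These results do not give lower bounds on the gap.

The closest lower bound is due to Shevchenko, Kögler, Hassani and Mondelli [SKHM23]. They determine the optimal reconstruction error of two-layer autoencoders on Gaussian data, with one fixed odd activation and no penalty. Our proof of Theorem 1 borrows their strategy of bounding each Hermite degree by a trace. We add an averaging step, which allows a penalty and a different, arbitrary activation for each latent.

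The asymptotics of the Lasso with Gaussian design and fixed $\delta$ are well known [BM12, TOH15], and [WDY22] treats basis pursuit as $\delta\to\infty$. Lemma 3 is a bound of the kind developed in [Z+22], with samples and features exchanged. Lemma 4 localizes the minimizer as in [TOH15, MM21]. Lemma 5 uses the constrained random walk of Lovett and Meka [LM15] as a dual certificate.

## 3 The gap in the loss

### 3.1 Setting

Throughout, $G\sim\mathsf N(0,1)$ and $\delta>1$. The penalty $\rho:\mathbb R\to[0,\infty)$ is even and convex, with $\rho(0)=0$.

In (2), the $w_j$ are unit vectors and the $\eta_j$ are arbitrary functions with $\mathbb E\eta_j(G)^2<\infty$. Both may depend on $D$. Scales and biases are absorbed into $\eta_j$, so ReLU and JumpReLU encoders with untied weights are included. Codes may take either sign, in both $L_{\rm ae}$ and $L_{\rm sc}$. TopK encoders couple the latents and are not of the form (2); we return to them in Section 4.

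We write $A$ for a dictionary with i.i.d. $\mathsf N(0,1/n)$ entries. Its atoms are rescaled independent data points.

### 3.2 General theorem

For an odd function $\sigma$, put $\sigma_1=\mathbb E[G\sigma(G)]$ and
$$\mathrm{Err}(\sigma)=(1-\delta\sigma_1)^2+\delta\big(\mathbb E\sigma(G)^2-\sigma_1^2\big),\qquad P(\sigma)=\tfrac12\mathrm{Err}(\sigma)+\delta\,\mathbb E\rho(\sigma(G)).$$
Every autoencoder can be compared with a single scalar activation.

**Proposition 1.** *Given any dictionary and any one-layer encoder, let*
$$\sigma(u)=\frac1{2N}\sum_{j=1}^N\langle d_j,w_j\rangle\big(\eta_j(u)-\eta_j(-u)\big).$$
*Then $n^{-1}\mathbb E\|x-Da(x)\|^2\ge\mathrm{Err}(\sigma)$. If $D$ is admissible, then also $n^{-1}\mathbb E\,\ell(a(x);x)\ge P(\sigma)$.*

Let $\tilde\rho(a)=\rho(a)+a^2/2$, so that $(\tilde\rho^*)'=\mathrm{prox}_\rho$. Define
$$U=\max_{\beta}\Big\{\beta-\frac{\beta^2}2-\frac{(1-\beta)^2}{2(\delta-1)}-\delta\,\mathbb E\tilde\rho^*(\beta G)\Big\}.\tag{4}$$
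Apart from its third term, this is the infinite width dual for the penalty $\tilde\rho$. Let $\beta_*$ be the maximizer and $\sigma_*(u)=\mathrm{prox}_\rho(\beta_*u)$.

**Theorem 1.** *We have $U=\min_\sigma P(\sigma)=P(\sigma_*)$, and $L_{\rm ae}(D)\ge U$ for every admissible $D$.*

*Conversely, suppose $D$ has unit columns, $DD^{\mathsf T}=\delta I_n$, and $|\langle d_i,d_j\rangle|\le\mu$ for $i\ne j$. Then the encoder $a_j=\sigma_*(\langle d_j,x\rangle)$ has loss at most $U+\mu^2\delta/2$.*

For fixed integer $\delta$, a union of $\delta$ independent uniformly random orthonormal bases has $\mu\to0$ in probability as $n\to\infty$. Hence $\inf_DL_{\rm ae}(D)\to U$. Exact inference does strictly better, as we show in Appendix C.

**Corollary 1.** *Let $\rho(a)=\lambda|a|$. For every fixed $\lambda>0$ and integer $\delta\ge2$, $\liminf_{n\to\infty}\mathrm{Gap}_*>0$.*

### 3.3 The $\ell_1$ penalty at large width

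Now let $\rho(a)=\lambda|a|$. Write $S(y)=\mathrm{sign}(y)(|y|-\lambda)_+$, applied coordinatewise to vectors, and set
$$m(\beta)=\mathbb E\,S(\beta G)^2,\qquad V(\delta)=\max_{\beta\ge0}\Big\{\beta-\frac{\beta^2}2-\frac\delta2m(\beta)\Big\}.$$
Define $h$ by $\delta\,\mathbb P(|G|>h)=1$, and put $\gamma=\lambda/h$. Then $h^2\le2\log\delta$, and $h^2\sim2\log\delta$ as $\delta\to\infty$.

**Theorem 2.** *For each $\gamma_0>0$ there are $C,\delta_0$ such that the following holds whenever $\gamma\in[\gamma_0,1-\gamma_0]$, $\delta\ge\delta_0$ and $n\ge(\log N)^5$.*

*(a) Both $|\inf_DL_{\rm ae}(D)-V(\delta)|$ and $\mathbb E|L_{\rm ae}(A)-V(\delta)|$ are at most $Ch^{-4}$.*

*(b) $\mathbb E|L_{\rm sc}(A)-V(\delta/\gamma)|\le Ch^{-4}$.*

*(c) $V\big((4-2\gamma)\delta/\gamma\big)-Ch^{-4}\le\inf_DL_{\rm sc}(D)\le V(\delta/\gamma)+Ch^{-4}$.*

Lemma 1 below gives $V(c\delta)=V(\delta)-\gamma(1-\gamma)h^{-2}\log c+O(h^{-4})$ for fixed $c>0$. This yields the gaps.

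**Corollary 2.** *Under the same assumptions,*
$$\mathbb E\Big|\frac{h^2\,\mathrm{Gap}(A)}{\gamma(1-\gamma)}-\log\frac1\gamma\Big|\le\frac C{h^2},\qquad \log\frac1\gamma-\frac C{h^2}\le\frac{h^2\,\mathrm{Gap}_*}{\gamma(1-\gamma)}\le\log\frac{4-2\gamma}\gamma+\frac C{h^2}.$$

**Remark 1.** At fixed $\lambda$ and large $\delta$, an optimally trained autoencoder of width $cN$ loses to exact inference in an untrained dictionary of width $N$ if $c<1/\gamma$. It beats exact inference in every admissible dictionary of width $N$ if $c>(4-2\gamma)/\gamma$. We do not determine the exact constant in $\mathrm{Gap}_*$. The ratio of our two bounds on it tends to one as $\gamma\to0$.

**Remark 2.** The proof shows that the exact residual $\hat r$ for $A$ satisfies $\|\hat r\|^2/n=\gamma^2+O(h^{-2})$ with high probability. Thus $\gamma^2$ is the fraction of unexplained variance.

## 4 Non-convergence of the codes

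Since the gap vanishes, one might expect thresholding to recover the exact code $\hat a$ at large width. This fails for every rule that sees the dictionary only through the correlations $A^{\mathsf T}x$. Such rules include soft thresholding, hard thresholding and TopK with tied weights.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and let $\delta\to\infty$ with $n\ge(\log N)^5$ and $\lambda=\gamma h$. For every sequence of measurable maps $f:\mathbb R^n\times\mathbb R^N\to\mathbb S^{N-1}$,*
$$\Big\langle\frac{\hat a}{\|\hat a\|},f(x,A^{\mathsf T}x)\Big\rangle^2\le\mathbb E\big(G^2-1+\gamma\big)_++o_P(1).$$
*Equality is attained by applying a smoothed soft threshold to each coordinate of $A^{\mathsf T}x/\|x\|$ and normalizing.*

The limit is strictly below one, and tends to $\sqrt{2/(\pi e)}\approx0.48$ as $\gamma\to0$. The proof is in Appendix B.

## 5 Examples

The logarithmic rate is specific to the $\ell_1$ penalty. The gap is much smaller for $p>1$, and it need not vanish under hard sparsity.

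### 5.1 The $\ell_p$ penalties

**Proposition 2.** *Let $\rho(a)=\lambda|a|^p$, with $p>1$ and $Q=p/(p-1)$. For every fixed $\lambda>0$ and integer $\delta\ge2$,*
$$\limsup_{n\to\infty}\mathrm{Gap}_*\le\frac1{2\delta}\Big(\frac{\mathbb E|G|^{2Q-2}}{(\mathbb E|G|^Q)^2}-1\Big).$$

*Proof.* Taking $r=\beta x$ in (3) gives, for all admissible $D$,
$$L_{\rm sc}(D)\ge V_0:=\max_\beta\{\beta-\beta^2/2-\delta\,\mathbb E\rho^*(\beta G)\}.$$
At the maximizer, $\sigma(u)=(\rho^*)'(\beta u)$ satisfies $\delta\sigma_1=1-\beta\in[0,1]$. Equality in Fenchel's inequality gives $P(\sigma)=V_0+\frac\delta2(\mathbb E\sigma(G)^2-\sigma_1^2)$. Now use $\sigma(u)\propto\mathrm{sign}(u)|u|^{Q-1}$ and $\inf_DL_{\rm ae}(D)\to U\le P(\sigma)$. ∎

### 5.2 Hard sparsity

Drop the penalty, and define $t$ by $\mathbb P(|G|>t)=k/N$. Call an encoder *$k$-gated* if every $\eta_j$ vanishes on $[-t,t]$. This limits the firing rate of each latent to $k/N$, which is stronger than limiting the average rate.

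**Proposition 3.** *Let $k$ and $N/k$ be integers tending to infinity, with $k\log(N/k)/n\to\kappa\in(0,\infty)$. For every dictionary and every $k$-gated encoder,*
$$n^{-1}\mathbb E\|x-Da(x)\|^2\ge\frac1{1+2\kappa}-o(1).$$
*In contrast, there are dictionaries and $k$-sparse codes with error at most $e^{-2\kappa}+o(1)$.*

*Proof.* The function $\sigma$ of Proposition 1 vanishes on $[-t,t]$. By Cauchy–Schwarz, $\sigma_1^2\le\varepsilon\,\mathbb E\sigma(G)^2$, where $\varepsilon=\mathbb E[G^2;|G|>t]$. With $\alpha=\delta\sigma_1$ and $B=\delta\varepsilon/(1-\varepsilon)$,
$$\mathrm{Err}(\sigma)\ge(1-\alpha)^2+\alpha^2/B\ge1/(1+B).$$
Since $\varepsilon\sim2(k/N)\log(N/k)$, we have $B\to2\kappa$.

The second claim is the greedy construction of [VST14]. Take $k$ independent blocks of $N/k$ uniform unit atoms. For each block in turn, subtract from the residual its projection on the best atom. The squared norm is multiplied by independent factors with mean $1-(2+o(1))\log(N/k)/n$. ∎

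## 6 Proof of Theorem 1: The optimal autoencoder

*Proof of Proposition 1.* Let $c_{j,k}$ be the coefficients of $\eta_j$ in the orthonormal Hermite basis. By orthogonality of the Hermite degrees,
$$\mathbb E\|x-Da\|^2=\Big\|I_n-\sum_jc_{j,1}d_jw_j^{\mathsf T}\Big\|_F^2+\sum_{k\ne1}\Big\|\sum_jc_{j,k}\,d_j\otimes w_j^{\otimes k}\Big\|^2.\tag{5}$$
For odd $k$, the $k$-th Hermite coefficient of $\sigma$ is $\sigma_k=N^{-1}\sum_jc_{j,k}\langle d_j,w_j\rangle$. For $k=2l+1$, reshape the tensor in (5) as the square matrix
$$T_k=\sum_jc_{j,k}\,(d_j\otimes w_j^{\otimes l})(w_j^{\otimes(l+1)})^{\mathsf T}.$$
It has rank at most $N$ and trace $N\sigma_k$. Since $(\mathrm{tr}\,T)^2\le\mathrm{rank}(T)\|T\|_F^2$, we get $\|T_k\|_F^2\ge N\sigma_k^2$. Likewise, the first term in (5) is at least $(n-N\sigma_1)^2/n$. Dropping the even degrees and summing proves the first claim.

If $D$ is admissible, then $|\langle d_j,w_j\rangle|\le1$. Convexity and evenness give
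$$\rho(\sigma(u))\le\frac1{2N}\sum_j\big[\rho(\eta_j(u))+\rho(\eta_j(-u))\big].$$
Taking expectations proves the second claim. ∎

*Proof of Theorem 1.* Put $\alpha=\delta\sigma_1$. For any $\beta$, Fenchel's inequality gives
$$P(\sigma)=\frac{(1-\alpha)^2}2-\frac{\alpha^2}{2\delta}+\delta\,\mathbb E\tilde\rho(\sigma(G))\ge\frac{(1-\alpha)^2}2-\frac{\alpha^2}{2\delta}+\beta\alpha-\delta\,\mathbb E\tilde\rho^*(\beta G).$$
The right side is minimized at $\alpha=\delta(1-\beta)/(\delta-1)$, where it equals the objective in (4). The stationarity condition of (4) reads
$$\mathbb E[G\sigma_*(G)]=(1-\beta_*)/(\delta-1).\tag{6}$$
So both steps are equalities at $(\sigma_*,\beta_*)$, and $U=\min P=P(\sigma_*)$. Proposition 1 gives $L_{\rm ae}(D)\ge U$.

For the converse, apply (5) with $w_j=d_j$ and $\eta_j=\sigma=\sigma_*$. The first term equals $n(1-\delta\sigma_1)^2$, and the even degrees vanish. For odd $k\ge3$,
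$$\sum_{i,j}\langle d_i,d_j\rangle^{k+1}\le N(1+\mu^2\delta),$$
because $\sum_i\langle d_i,d_j\rangle^2=\delta$. The loss is therefore at most $(1+\mu^2\delta)U$. Finally, $U\le P(0)=1/2$. ∎

## 7 Proof of Theorem 2: Sharp asymptotics at large width

Constants below depend only on $\gamma_0$, and $\delta_0$ is taken sufficiently large. "With high probability" means with probability at least $1-CN^{-10}$. Put $\zeta=\sqrt{\log N/n}$. Our assumptions give $\zeta\le4h^{-4}$ and $h^4/n\le Ch^{-4}$.

We state five lemmas, whose proofs are in Appendix A, and then deduce the theorem. The first is a scalar expansion. Let
$$t_s=h-s/h,\qquad\beta_s=\lambda/t_s,\qquad j_c(s)=\gamma(1-\gamma)s-c\gamma^2e^s.$$
The function $j_c$ is maximized at $s_c=\log\frac{1-\gamma}{c\gamma}$.

**Lemma 1.** *Uniformly for bounded $s$,*
$$\beta_s=\gamma+\frac{\gamma s}{h^2}+O(h^{-4}),\qquad\delta\,\mathbb E(|G|-t_s)_+^k=\frac{k!\,e^s}{h^k}\big(1+O(h^{-2})\big),\quad k=1,2.$$
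*Let $c$ lie in a compact subset of $(0,\infty)$. Suppose $J$ is concave on $(0,\infty)$ and, uniformly for $|s-s_c|\le1$,*
$$J(\beta_s)=\gamma-\gamma^2/2+h^{-2}j_c(s)+O(h^{-4}).\tag{7}$$
*Then $\max J=\gamma-\gamma^2/2+h^{-2}j_c(s_c)+O(h^{-4})$. Every $\beta$ with $J(\beta)\ge\max J-O(h^{-4})$ has the form $\beta_s$ with $|s-s_c|\le1$. In particular, this applies to the objective defining $V(c\delta)$.*

The second lemma shows that random dictionaries are nearly optimal for autoencoders.

**Lemma 2.** *If $D$ has independent uniform unit columns, then $\mathbb E L_{\rm ae}(D)\le V(\delta)+Ch^4/n$.*

For the next two lemmas, fix $x\neq0$ and let $e=x/\|x\|$ and $\xi=\|x\|/\sqrt n$. Split $\sqrt nA$ into its component $u=\sqrt nA^{\mathsf T}e$ along $e$ and its component $Z$ in $e^\perp$. These are independent and have standard Gaussian entries. Write dual vectors as $r=\sqrt n(be+v)$ with $v\perp e$, and put $\beta=\|r\|/\sqrt n$.

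**Lemma 3 (Uniform concentration in the dual).** *With high probability, for all $|b|\le2$ and $\|v\|\le2$,*
$$n^{-1/2}\|S(A^{\mathsf T}r)\|\ge\sqrt{\delta m(\beta)}-\|v\|-C\zeta.$$

The dual constraint is $S(A^{\mathsf T}r)=0$. Lemma 3 thus says how far a feasible residual must turn away from $x$. To show that it is sharp, let $\bar\beta=\beta_s$ with $e^s=1-\gamma$. For a large constant $C_0$, set
$$R=\sqrt{\delta m(\bar\beta)}+C_0\zeta,\qquad\bar b=\sqrt{\bar\beta^2-R^2},\qquad W(a)=R\|Za\|-\bar b\langle u,a\rangle+\lambda\|a\|_1.$$
By Lemma 1, $R^2=2\gamma^2(1-\gamma)h^{-2}+O(h^{-4})$. Let $\bar a=\mathbb E_gS(\bar bu+Rg)$, where $g\sim\mathsf N(0,I_N)$.

**Lemma 4.** *With high probability, $W(a)\ge0$ for all $a$.*

*Moreover, for each $C_1$ there is $C_2$ with the following property. For any unit vector $f=f(u)$, with high probability every unit vector $a$ with $W(a)\le C_1\sqrt n\,h^{-3}$ satisfies*
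$$\big|\langle a,f\rangle-\langle\bar a,f\rangle/(\sqrt nR)\big|\le C_2/h.$$

The last lemma applies to trained dictionaries.

**Lemma 5.** *For every admissible $D$ and every $t>0$ with $\beta=\lambda/t\le2$,*
$$L_{\rm sc}(D)\ge\Big(\beta-\frac{\beta^2}2\Big)\Big(1-\frac{4\delta}t\,\mathbb E(|G|-t)_+\Big).$$

*Proof of Theorem 2.* With high probability, all columns of $A$ have norm $1+O(\zeta)$. Normalizing them amounts to rescaling the latents, so it changes $L_{\rm ae}$ and $L_{\rm sc}$ by factors $1+O(\zeta)$. Both losses always lie in $[0,1/2]$. We may therefore pass between $A$ and its normalized version at an expected cost of $O(h^{-4})$.

*Part (a).* Here $\tilde\rho^*=S^2/2$. Evaluating (4) at the maximizer of $V(\delta)$ gives $U\ge V(\delta)-1/(2(\delta-1))$. By Theorem 1, $L_{\rm ae}(D)\ge V(\delta)-Ch^{-4}$ for every admissible $D$. Together with Lemma 2, this proves (a).

*Part (b).* Work on the event that $|\xi-1|\le C\zeta$, that Lemma 3 holds, and that $W\ge0$. Let $\Phi=n^{-1}\min_a\ell(a;x)$.

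The maximizer $\hat r=\sqrt n(be+v)$ of (3) is the projection of $x$ on $\{r:\|A^{\mathsf T}r\|_\infty\le\lambda\}$. Hence $\beta\le\xi\le2$, and Lemma 3 gives $\|v\|^2\ge\delta m(\beta)-C\zeta$. Also $\Phi=\xi b-\beta^2/2$ and $b\le\beta-\|v\|^2/(2\beta)$. If $\beta\ge\gamma/2$, we obtain
$$\Phi\le J(\beta)+C\zeta,\qquad J(\beta):=\beta-\frac{\beta^2}2-\frac{\delta m(\beta)}{2\beta}.\tag{8}$$
The function $m(\beta)/\beta=\beta\,\mathbb E(|G|-\lambda/\beta)_+^2$ is the perspective of a convex function, so $J$ is concave. It satisfies (7) with $c=1/\gamma$. Thus both $\max J$ and $J(\bar\beta)$ equal $V(\delta/\gamma)+O(h^{-4})$.

For the lower bound, write
$$\|x-Aa\|^2=\big(\xi\sqrt n-\langle u,a\rangle/\sqrt n\big)^2+\|Za\|^2/n.$$
Apply $y^2/2\ge cy-c^2/2$ to the two terms, with $c=\sqrt n\,\bar b$ and $c=\sqrt nR$ respectively. This gives
$$\ell(a;x)\ge n(\xi\bar b-\bar\beta^2/2)+W(a)=n\big(J(\bar\beta)+O(h^{-4})\big)+W(a).\tag{9}$$
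Hence $\Phi\ge V(\delta/\gamma)-Ch^{-4}$. This also excludes $\beta<\gamma/2$, which would force $\Phi\le\gamma/2-\gamma^2/8+C\zeta$. Therefore $\Phi=V(\delta/\gamma)+O(h^{-4})$.

Off the event, $0\le\Phi\le\xi^2/2$, which contributes $O(N^{-5})$ in expectation by Cauchy–Schwarz. This proves (b).

For later use, note that (8) and Lemma 1 give $\beta=\gamma+O(h^{-2})$. Since $n\Phi=\frac12\|\hat r\|^2+\lambda\|\hat a\|_1$, and by (9), with high probability
$$\|\hat r\|^2/n=\gamma^2+O(h^{-2}),\qquad\lambda\|\hat a\|_1/n=\gamma(1-\gamma)+O(h^{-2}),\qquad W(\hat a)\le Cnh^{-4}.\tag{10}$$

*Part (c).* The upper bound follows from (b). For the lower bound, apply Lemma 5 with $t=t_s$. By Lemma 1, its right side is
$$\gamma-\gamma^2/2+h^{-2}\big[\gamma(1-\gamma)s-(4\gamma-2\gamma^2)e^s\big]+O(h^{-4}).$$
The bracket is $j_c(s)$ for $c=(4-2\gamma)/\gamma$. Take $s=s_c$. ∎

## A Proofs of the lemmas

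Facts 1–3 are stated in Appendix D. We write $\varphi$ for the standard Gaussian density.

### A.1 The scalar problem: Proof of Lemma 1

For $k=0,1,2$,
$$\mathbb E\big[(|G|-t)^k;|G|>t\big]=2\varphi(t)\int_0^\infty y^ke^{-ty-y^2/2}\,dy=\frac{2\,k!\,\varphi(t)}{t^{k+1}}\big(1+O(t^{-2})\big).$$
The expansions follow from the definition of $h$ and from $\varphi(t_s)/\varphi(h)=e^{s-s^2/(2h^2)}$. They give $\delta m(\beta_s)=2\gamma^2e^sh^{-2}+O(h^{-4})$. So the concave objective defining $V(c\delta)$ satisfies (7).

Under (7), the values of $J$ at $\beta_{s_c\pm1}$ lie below $J(\beta_{s_c})$ by at least a constant times $h^{-2}$. By concavity, the same holds everywhere outside the interval between these two points. Inside the interval, (7) applies. ∎

### A.2 Thresholding in a random dictionary: Proof of Lemma 2

Let $\beta$ attain $V(\delta)$, and put $t=\lambda/\beta$ and $\sigma(u)=S(\beta u)$. Stationarity gives $\delta\sigma_1=1-\beta$. Lemma 1 gives $t=t_s$ with $s=O(1)$, so $\delta^2e^{-t^2}\le Ch^2$.

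Use the encoder $a_j=\sigma(\langle d_j,x\rangle)$. With $Y=\langle d_1,d_2\rangle$ and $K_t$ as in Fact 3,
$$\mathbb E\|x-Da\|^2=n-2N\sigma_1+N\,\mathbb E\sigma(G)^2+N(N-1)\beta^2\,\mathbb E[YK_t(Y)].$$

For $t\ge1$ and $0\le y<1$, Fact 3 implies
$$0\le K_t''(y)\le Ct^2y\,e^{-t^2+t^2y}/\sqrt{1-y^2}.$$
Indeed, use $1-e^{-z}\le z$ when $y\le1/2$, and drop the negative term otherwise. Integrating twice and using oddness,
$$0\le yK_t(y)\le K_t'(0)y^2+Ct^2y^4e^{-t^2+t^2|y|}.$$

Now $\beta^2K_t'(0)=\sigma_1^2$ and $\mathbb EY^2=1/n$. Since $Y$ is $1/n$-subgaussian and $t^4\le Cn$, Cauchy–Schwarz gives $\mathbb E[Y^4e^{t^2|Y|}]\le Cn^{-2}$. The expected loss is therefore at most
$$\tfrac12(1-\delta\sigma_1)^2+\delta\,\mathbb E\big[\tfrac12\sigma(G)^2+\lambda|\sigma(G)|\big]+Ch^4/n.$$
The expectation equals $\beta\sigma_1-m(\beta)/2$, so the first two terms sum to $V(\delta)$. ∎

### A.3 Uniform concentration in the dual: Proof of Lemma 3

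**Step 1. Reduction to two parameters.** Fix $b$. We have $A^{\mathsf T}r=bu+Z^{\mathsf T}v$ and
$$\|S(y)\|=\max_{\|a\|\le1}\{\langle a,y\rangle-\lambda\|a\|_1\}.$$
Conditionally on $u$, apply Fact 1 to
$$\min_{\|v\|\le2}\Big\{\|S(bu+Z^{\mathsf T}v)\|-\sqrt{Nm(\beta)}+\sqrt n\|v\|\Big\}.$$
The comparison replaces $\langle a,Z^{\mathsf T}v\rangle$ by $\|v\|\langle g,a\rangle+\|a\|\langle g',v\rangle$, with $g\in\mathbb R^N$ and $g'\in\mathbb R^{n-1}$. Its value is at least
$$\min_{0\le y\le2}\Big\{\|S(bu+yg)\|-\sqrt{Nm\big(\sqrt{b^2+y^2}\big)}\Big\}-2(\|g'\|-\sqrt n)_+.\tag{11}$$

**Step 2. Concentration on a grid.** For fixed $(b,y)$, the norm $\|S(bu+yg)\|$ is a $3$-Lipschitz function of $(u,g)$. Its second moment is $Nm(\sqrt{b^2+y^2})$. On the event $\|u\|,\|g\|\le2\sqrt N$, the expression in braces is $C\sqrt N$-Lipschitz in $(b,y)$.

Apply Fact 2 on a grid of mesh $1/N$ in $y$. It follows that (11) exceeds $-C\sqrt{\log N}$ with probability at least $1-CN^{-12}$.

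**Step 3. Uniformity in $b$.** Take a union bound over a grid of mesh $1/N$ in $b$. Between grid points, each side of the claimed inequality changes by at most $C/\sqrt{nN}$. ∎

### A.4 The matching primal bound: Proof of Lemma 4

Let $T\subseteq\mathbb S^{N-1}$ be a nonempty closed set depending only on $u$. Write $R\|Za\|=\max_{\|v\|=R}\langle v,Za\rangle$, and apply Fact 1 to $\min_TW$ conditionally on $u$. After changing the sign of $g$, the comparison problem is
$$\min_{a\in T}\big\{R\|g'\|-\langle\bar bu+Rg,a\rangle+\lambda\|a\|_1\big\}\ge R\|g'\|-\max_{a\in T}\langle a^*,a\rangle,\tag{12}$$
where $a^*=S(\bar bu+Rg)$.

By Fact 2, with high probability
$$\big|\|a^*\|-\sqrt{Nm(\bar\beta)}\big|,\quad\big|\|g'\|-\sqrt n\big|,\quad|\langle f,a^*-\bar a\rangle|$$
are all at most $C\sqrt{\log N}$, with $C$ independent of $C_0$. For large $C_0$ this implies $R\|g'\|>\|a^*\|$. Taking $T=\mathbb S^{N-1}$ proves the first claim.

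For the second claim, let $T$ be the set of unit vectors with $|\langle a,f\rangle-\langle\bar a,f\rangle/(\sqrt nR)|\ge C_2/h$. If $T$ is empty, there is nothing to prove. Since $R\asymp1/h$, the estimates above give
$$\big|\langle a^*/\|a^*\|,f\rangle-\langle\bar a,f\rangle/(\sqrt nR)\big|\le Ch\zeta\le Ch^{-3}.$$
Every $a\in T$ is thus at distance at least $C_2/(2h)$ from $a^*/\|a^*\|$. The right side of (12) is then at least $\|a^*\|C_2^2/(8h^2)$. Since $\|a^*\|\asymp\sqrt n/h$, this exceeds $2C_1\sqrt n\,h^{-3}$ for large $C_2$. By Fact 1, $\min_TW>C_1\sqrt n\,h^{-3}$ with high probability. ∎

### A.5 A certificate for every dictionary: Proof of Lemma 5

Let $(B_y)_{y\le1}$ be a standard Brownian motion in $\mathbb R^n$, and take $x=B_1$. Define $M_0=0$ and $dM_y=\Pi_y\,dB_y$. Here $\Pi_y$ projects on the orthogonal complement of $\{d_j:\tau_j\le y\}$, and $\tau_j$ is the first time that $|\langle d_j,M\rangle|=t$. The process is constructed successively between at most $N$ stopping times.

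After $\tau_j$, the coordinate $\langle d_j,M\rangle$ is constant. So $r=\beta M_1$ satisfies $\|D^{\mathsf T}r\|_\infty\le\lambda$ and is feasible in (3).

The martingale $\langle d_j,M\rangle$ has quadratic variation at most $y$ at time $y$. By time change and reflection, $\mathbb P(\tau_j\le y)\le2\,\mathbb P(|G|\ge t/\sqrt y)$. The Itô isometry gives
$$\mathbb E\langle x,M_1\rangle=\mathbb E\|M_1\|^2=\int_0^1\mathbb E\,\mathrm{tr}\,\Pi_y\,dy\ge n-2N\,\mathbb E(1-t^2/G^2)_+.$$
Use $(1-t^2/G^2)_+\le2(|G|-t)_+/t$, and substitute $r$ in (3). ∎

## B Proof of Theorem 3: Correlation with the exact code

Condition on $x$. Then $A^{\mathsf T}x=\xi u$, so $f$ is a function of $u$.

For a design with a density, the Lasso solution is almost surely unique and has at most $n$ nonzero entries [Tib13]. Hence (10) gives $\|\hat a\|\ge\|\hat a\|_1/\sqrt n\ge c\sqrt n/h$. Since $W$ is positively homogeneous, $W(\hat a/\|\hat a\|)\le C\sqrt n\,h^{-3}$. By Lemma 4, with high probability,
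$$\langle\hat a/\|\hat a\|,f\rangle=\langle\bar a,f\rangle/(\sqrt nR)+O(1/h).$$
The main term is at most $\|\bar a\|/(\sqrt nR)$ in absolute value, with equality for $f=\bar a/\|\bar a\|$. It remains to find the limit of this ratio.

Let $t=\lambda/\bar\beta$ and
$$y_0=\bar b^2/\bar\beta^2=1-2(1-\gamma+o(1))/t^2.$$
The norm $\|\bar a\|$ is $1$-Lipschitz in $u$, and $\mathbb E\|\bar a\|^2=N\bar\beta^2K_t(y_0)$. Also $nR^2\sim N\bar\beta^2K_t(1)\to\infty$. By Fact 2, the squared ratio equals $K_t(y_0)/K_t(1)+o_P(1)$.

We have
$$K_t(y_0)=K_t'(0)y_0+\int_0^{y_0}(y_0-y)K_t''(y)\,dy.$$
The first term, and the contribution of the negative term in $K_t''$, are $O(e^{-t^2})$. In the rest, substitute $y=1-2z^2/t^2$. The bound $e^{-t^2/(1+y)}\le e^{-t^2/2-z^2/2}$ justifies dominated convergence, which gives
$$K_t(y_0)\sim\frac{8\varphi(t)}{t^3}\int_{\sqrt{1-\gamma}}^\infty(z^2-1+\gamma)\varphi(z)\,dz=\frac{4\varphi(t)}{t^3}\,\mathbb E(G^2-1+\gamma)_+.$$
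Finally, $K_t(1)\sim4\varphi(t)/t^3$. ∎

## C Proof of Corollary 1: A gap at every integer expansion factor

Take dictionaries as in Theorem 1 with $\mu\to0$. Let $u_j=\langle d_j,x\rangle$, $a_j=\sigma_*(u_j)$ and $r=x-Da$. Write $\sigma_*(u)=\sigma_1u+\psi(u)$ and $\omega=\mathbb E\psi(G)^2$. By (6), $0<\beta_*\le1$. Hence $\omega>0$ and $q:=\mathbb P(\beta_*|G|>\lambda)>0$.

Using $DD^{\mathsf T}=\delta I_n$ and (6),
$$\langle d_j,r\rangle=\beta_*u_j-S(\beta_*u_j)-X_j,\qquad X_j=\sum_{i\ne j}\langle d_i,d_j\rangle\psi(u_i).$$
On the event $\beta_*|u_j|>\lambda$, this equals $\lambda\,\mathrm{sign}(u_j)-X_j$.

The function $\psi$ has Hermite degrees at least three. Thus the covariance matrix of $(\psi(u_i))_i$ has diagonal $\omega$ and absolute off-diagonal row sums at most $\omega\mu\delta$. It follows that $\mathbb EX_j^2=(\delta-1)\omega+o(1)$, uniformly in $j$.

Similarly, the variables $\psi'(u_i)$ are centered, and their covariance matrix has absolute row sums at most $\delta$. The derivative of $X_j$ in direction $d_j$ therefore has second moment at most
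$$\delta\sum_{i\ne j}\langle d_i,d_j\rangle^4\le\delta^2\mu^2.$$
By the Gaussian Poincaré inequality, $X_j$ is within $\delta\mu$ in $L^2$ of $\mathbb E[X_j\mid x-u_jd_j]$. The latter variable is independent of $u_j$, and it is symmetric because $\psi$ is odd. Consequently
$$\mathbb E\,S(\langle d_j,r\rangle)^2\ge q(\delta-1)\omega/2-o(1).$$

The optimality conditions for $\hat a$, together with $S(D^{\mathsf T}\hat r)=0$, give
$$\ell(a;x)-\ell(\hat a;x)\ge\tfrac12\|r-\hat r\|^2\ge\frac1{2\delta}\|S(D^{\mathsf T}r)\|^2.$$
By Theorem 1, the encoder $a$ has loss $\inf_DL_{\rm ae}(D)+o(1)$. Hence $\liminf\mathrm{Gap}_*\ge q(\delta-1)\omega/4>0$. ∎

## D Useful technical facts

**Fact 1** (Gordon's inequality, in the form of [TOH15])**.** Let the matrix $Z$ and the vectors $g,g'$ have independent standard Gaussian entries. Let $T_1,T_2$ be compact and $\psi$ continuous. For every $c\in\mathbb R$,
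$$\mathbb P\Big(\min_{y\in T_1}\max_{z\in T_2}\{\langle z,Zy\rangle+\psi(y,z)\}<c\Big)\le2\,\mathbb P\Big(\min_{y\in T_1}\max_{z\in T_2}\{\|y\|\langle g,z\rangle+\|z\|\langle g',y\rangle+\psi(y,z)\}\le c\Big).$$

**Fact 2** (Gaussian concentration)**.** If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|F-\mathbb EF|\ge Ly)\le2e^{-y^2/2}$ and $\mathrm{Var}(F)\le L^2$. In particular, $0\le(\mathbb EF^2)^{1/2}-\mathbb EF\le L$ when $F\ge0$.

**Fact 3.** Let $S_t$ be the soft threshold at level $t$. Let $K_t(y)=\mathbb E[S_t(G_1)S_t(G_2)]$, where $G_1,G_2$ are standard Gaussians with correlation $y$. Then $K_t$ is odd, $K_t'(0)=\mathbb P(|G|>t)^2$, and for $|y|<1$,
$$K_t''(y)=\frac{e^{-t^2/(1+y)}-e^{-t^2/(1-y)}}{\pi\sqrt{1-y^2}}.$$

*Proof.* Oddness follows from that of $S_t$. The bivariate Gaussian density $\varphi_y$ satisfies $\partial_y\varphi_y=\partial_1\partial_2\varphi_y$. Integrating by parts gives $K_t'(y)=\mathbb P(|G_1|>t,|G_2|>t)$. Repeating the step gives $K_t''(y)=2\varphi_y(t,t)-2\varphi_y(t,-t)$. ∎
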